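# Decomposing Global Invariants in Fixed Networks of Hybrid Objects without Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-regions verify a hybrid object with one proof obligation per method, but only for invariants of a single object. We show how to decompose global invariants of a fixed finite network into local ones, without communication histories. Over any first-order structure with integer counters, every inductive invariant can be translated in polynomial time into one invariant per node. The translation uses polynomially many ghost variables, each private to a node or shared by two neighbours.

We apply this to hybrid objects with polynomial dynamics, bounded process pools and bounded mailboxes, specified in real and Presburger arithmetic. We characterize the global invariants that have a post-region proof. Every bounded invariant that survives small perturbations has one, and it can be found automatically. Two counterexamples delimit the result: robustness cannot be dropped, and ghost information must be allowed to flow from callee to caller.

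## 1 Introduction

Many safety properties of distributed cyber-physical systems relate several components: two vehicles keep their distance, or two replicas of a controller agree. Modular verification must split such a property into parts that the components maintain separately.

Kamburjan (2023) verifies Hybrid Active Objects with obligations of the form

$$\mathsf{inv}\to[\mathsf s]\big(\mathsf{inv}\wedge[\mathsf{dyn}\,\&\,\mathsf{pst}]\,\mathsf{inv}\big),$$

where the *post-region* $\mathsf{pst}$ bounds the states in which time may pass before the next process runs. The invariant concerns one object. That article names the decomposition of global invariants as its open problem. It notes that, even without time, decomposition has been done only by hand or in restricted settings.

**Challenge.** Suppose that we already have an inductive invariant $J(x_1,\dots,x_n)$ of the whole system. Projecting it to single objects loses the correlations between them. The classical remedies are global auxiliary state and communication histories. The first gives up locality. The second needs assertions about sequences of unbounded length, which the decidable real arithmetic used in hybrid verification cannot express. Time adds a further obstacle, because it correlates even objects that never communicate.

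**Local Proofs.** We let each object and each mailbox keep a fixed number of ghost variables, and let neighbours share a fixed number more. Ghost variables change only when their owners take part in an action of the program. Each action is verified from the invariants of its participants alone, with no interference test and no global well-formedness assumption. Our main insight is that this format loses nothing, even when the data are infinite and the logic cannot encode sequences.

**Contributions.** All results concern a fixed finite set of objects.

1. Over any first-order structure with integer counters, every inductive invariant yields a local proof over the same structure, computable in polynomial time (Theorem 1).
2. For hybrid objects with polynomial dynamics and bounded pools and mailboxes, a property has a post-region proof exactly if it has an inductive invariant when every node keeps its own time. Both are expressed in real and Presburger arithmetic (Theorem 2).
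3. In this setting, every bounded robust invariant has a post-region proof, which can be found automatically (Theorem 3). For timed automata with bounded clocks, robustness is not needed (Corollary 1).
4. Some non-robust linear invariant has no post-region proof. Some robust invariant has none if ghost data travel only with calls, as they do in method pre-conditions (Theorem 4).

**Structure.** Sec. 2 fixes the logic. Sec. 3 treats networks without time, and Sec. 4 introduces hybrid networks. Sec. 5 contains the results on post-regions. Sec. 6 discusses related work and Sec. 7 concludes. The two longer proofs are in the appendix.

## 2 Preliminaries: Arithmetic and Differential Dynamic Logic

Let $\mathcal R$ be the structure with the two sorts $(\mathbb R,+,\cdot,<)$ and $(\mathbb Z,+,<)$. It has rational and integer constants and no symbol that connects the sorts. The formula $[x'=f(x)\,\&\,\psi]\varphi$ of differential dynamic logic says that $\varphi$ holds along every solution for as long as it stays in $\psi$.

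By moving quantifiers through disjunctive normal forms, every $\mathcal R$-formula becomes a Boolean combination of real formulas and Presburger formulas. Hence $\mathcal R$ is decidable, and it inherits the first two of the following facts from its sorts.

- **(F1)** For a formula $\varphi(x,\bar y)$ with $x$ a real variable, the number of connected components of $\{x\mid\varphi(x,\bar b)\}$ is bounded independently of $\bar b$ (van den Dries 1998).
- **(F2)** For a formula $\varphi(\bar x,\bar y)$, the family of sets $\{\bar x\mid\varphi(\bar x,\bar b)\}$ has finite VC dimension (see Aschenbrenner et al. 2016).
- **(F3)** Validity of $\varphi\to[x'=f(x)\,\&\,\psi]\varphi$ is decidable for real formulas $\varphi,\psi$ and rational polynomials $f$ (Liu et al. 2011; Platzer and Tan 2020).
- **(F4)** The letter counts of the words in a regular language form a Presburger-definable set (Parikh 1966).
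- **(F5)** The reachable configurations of a timed automaton are $\mathcal R$-definable in terms of the integer and fractional parts of the clocks (Comon and Jurski 1999; Bouchy et al. 2008).

## 3 Local Verification of Networks

We begin with a model without time. Fix any many-sorted first-order structure that has the integers, with $0$, $+1$ and $<$, among its sorts.

**Definition 1 (Network).** A *network* is a finite undirected graph on a set $V$ of $n$ nodes, together with:

- a tuple $x_v$ of variables for each node $v$, with initial values given by closed terms;
- finitely many *actions* $(P,R)$, where the nonempty set $P$ of participants induces a connected subgraph and the formula $R(x_P,x'_P)$ describes their joint step;
- for each node, a relation of *silent moves* on its own states, which need not be definable.

An *inductive invariant* is a formula that holds initially and is preserved by all actions and silent moves.

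Asynchronous calls are modeled by making each mailbox a node between caller and callee. Mailboxes may be unbounded if the structure has a sort for their contents. Silent moves will model continuous evolution.

**Definition 2 (Local Proof).** An *annotation* adds finitely many initialized ghost variables to each node and each edge. Those of an edge form its *port*. The variables *visible* to $v$ are $x_v$, the ghost variables of $v$, and the incident ports.

Each node $v$ gets a formula $\mathsf{inv}_v$ over its visible variables. Each action $(P,R)$ is followed by a *ghost update*, a loop-free program of assignments and conditionals with formulas as conditions. The update reads only variables visible to nodes in $P$. It writes only ghost variables of these nodes and ports with both ends in $P$.

An annotation is a *local proof* of a formula $G$ over the $x_v$ if:

- **(L1)** every $\mathsf{inv}_v$ holds initially;
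- **(L2)** every action, with its ghost update, preserves $\bigwedge_{v\in P}\mathsf{inv}_v$;
- **(L3)** every silent move of $v$ preserves $\mathsf{inv}_v$;
- **(L4)** $\bigwedge_{v\in V}\mathsf{inv}_v$ implies $G$.

**Example 1.** Two leaking tanks start at levels $a=b=5$. The first sends water to the second through a mailbox with content $m$. The property $a+b\le10$ has a local proof with two ports, $\mathit{sent}$ and $\mathit{recv}$. The invariants of sender, mailbox and receiver are

$$0\le a\le5-\mathit{sent},\qquad m=\mathit{sent}-\mathit{recv}\ge0,\qquad 0\le b\le5+\mathit{recv}.$$

This decomposition exploits that the property is a sum. The next theorem needs no such structure.

**Theorem 1 (Decomposition).** *A formula $G$ has a local proof if and only if some inductive invariant $J$ implies $G$. Given $J$, a local proof can be computed in polynomial time. It depends only on $J$, the graph, the initial state and the participant sets.*

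One direction is immediate. A step changes no variable visible to a node that does not take part. So the conjunction of all $\mathsf{inv}_v$, with the ghost variables existentially quantified, is inductive. In particular, local proofs are sound.

The other direction is proved in Appendix A.1, in three steps.

1. Every node keeps a table of $n^2$ snapshots of recent events. In place of the computation between two snapshots, its invariant states that the change between them preserves $J$ *for all values of the unaffected nodes*. Such first-order facts can be glued together whenever the tables agree.
2. Agreement between distant tables is a global condition. We derive it from local conditions by keeping bounded archives of snapshots on the ports.
3. Obligation (L2) also ranges over states of $P$ that fit no consistent global state. In such a state the participants freeze their ghost data. This preserves the inconsistency, so that (L4) excludes the case.

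## 4 Hybrid Object Networks

### 4.1 Syntax

**Definition 3 (Hybrid Network).** A *hybrid network* has a finite graph in which each node has finitely many *modes*. Each mode $q$ has a tuple of real variables, a polynomial vector field $f_q$ with rational coefficients, and a real formula $\Psi_q$, its *post-region*. Actions $(P,R)$ are as in Definition 1. Relations $R$ and properties $G$ are given by one real formula for each combination of modes. The initial state is rational.

This models Hybrid Active Object programs with a fixed set of objects, real and finite-valued data, and bounded pools and mailboxes.

- The mode of an object includes its pending processes. Its real variables include their parameters and timers.
- The post-region of an idle object is the conjunction of the weakly negated guards of its pending processes.
- A mailbox has post-region $\mathsf{true}$ if it is empty and $\mathsf{false}$ otherwise.
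- Running a loop-free block of a method is an action of the object and the mailboxes it uses. A reply is a call in the opposite direction.

### 4.2 Runs

A *run* consists of actions and delays. During a delay all nodes follow their vector fields for the same positive duration and stay in their post-regions. A property is an *invariant* if it holds in all reachable states.

We also use the local-time semantics of Bengtsson et al. (1998).

**Definition 4 (Desynchronization).** The *desynchronization* of a hybrid network is the following network over $\mathcal R$. Each node $v$ also stores a time $t_v=k_v+u_v$, with $k_v\in\mathbb Z$ and $u_v\in[0,1)$, which is initially $0$. An action requires equal times of its participants and does not change them. A silent move is a delay of one node, which advances only that node's time.

Every run is a run of the desynchronization, with each delay split into $n$ silent moves.

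## 5 Post-Regions for Global Invariants

### 5.1 General Invariants

Let $\mathsf{sync}$ state that all times are equal. A *post-region proof* of $G$ is a local proof of $\mathsf{sync}\to G$ in the desynchronization.

Obligation (L3) is a formula of differential dynamic logic. Let $\overline{\mathsf{inv}}_v$ be $\mathsf{inv}_v$, with the time $(k,1)$ read as $(k+1,0)$. Then (L3) says that in each mode $q$

$$\overline{\mathsf{inv}}_v\to[x'=f_q(x),\,u'=1\ \&\ \Psi_q\wedge0\le u\le1]\,\overline{\mathsf{inv}}_v.\tag{1}$$

Together, (L2) and (1) give obligations of the shape shown in the introduction.

**Theorem 2 (Characterization).** *A property $G$ of a hybrid network has a post-region proof if and only if the desynchronization has an inductive invariant $J$ over $\mathcal R$ such that $J\wedge\mathsf{sync}$ implies $G$. In this case $G$ is an invariant, and a proof can be computed from $J$ in polynomial time. It is decidable whether an annotation is a post-region proof of $G$.*

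*Proof.* All claims but the last follow from Theorem 1. Obligations (L1), (L2) and (L4) are sentences of $\mathcal R$. In (1) the integer variables are constant. Split $\overline{\mathsf{inv}}_v$ into real and Presburger parts. Each satisfiable choice of truth values for the Presburger parts leaves an instance of (F3). ∎

Call a hybrid network *timed* if it satisfies the following conditions. All real variables are clocks that start at $0$. Actions only compare clocks with integers and reset them. Each post-region is $\mathsf{false}$ or a conjunction of integer upper bounds, one for each clock of the node.

**Corollary 1.** *Every invariant of a timed network has a post-region proof.*

*Proof.* Let $J$ be the set of reachable states of the desynchronization. Sort the actions of a desynchronized run by time, which keeps their order at each node (cf. Govind et al. 2019, Lemma 10). The result is a run in which each node *retires* at its final time and afterwards imposes no constraint. If all final times agree, this is an ordinary run. So $J\wedge\mathsf{sync}$ implies every invariant.

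Runs with retirement are the runs of a timed automaton. Add a clock that is never reset and, for each node, a clock that is reset when it retires. The final time and clock values of each node are then differences of clocks. The original clocks are bounded, so their integer parts can be handled by cases. By (F5), $J$ is $\mathcal R$-definable. ∎

### 5.2 Robust Invariants

For general dynamics we use perturbations in the style of Goebel et al. (2012). Distances are in the maximum norm, and states with different modes are infinitely far apart.

**Definition 5 (Robust Invariant).** In a *$\delta$-run*, an action $(P,R)$ may take any step of $P$ within distance $\delta$ of $R$. During a delay, each node may follow any $C^1$ curve with $|x'-f_q(x)|\le\delta$ that stays within $\delta$ of $\Psi_q$.

A property $G$ is a *robust invariant* if, for some $\delta>0$, it holds within distance $\delta$ of every state reached by a $\delta$-run. It is *bounded* if it implies a bound on all real variables.

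**Theorem 3 (Completeness).** *Every bounded robust invariant of a hybrid network has a post-region proof. An algorithm finds one from the network and the property, without knowing $\delta$.*

The theorem assumes no time horizon and no minimal delay between actions. The proof, in Appendix A.2, abstracts each node to a finite automaton with a tick counter. Local times may be arbitrarily far apart, so the abstraction is infinite, but its reachable states are Presburger-definable.

### 5.3 Limits

A method pre-condition constrains only what the caller sends. Accordingly, call a proof *forward* if an action that fills a mailbox reads neither the ghost variables of that mailbox nor its port to the callee. Forward proofs allow arbitrary ghost fields and ghost parameters. The proofs from Theorem 1 need not be forward: the callee leaves a ghost receipt in the mailbox, which the caller reads at its next call.

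**Theorem 4 (Limits).**

*(a) There is a hybrid network of two objects with a bounded invariant that has no post-region proof, although it follows from a linear formula that is inductive for ordinary runs.*

*(b) There is a hybrid network of five objects and their mailboxes, with a single real variable, in which some bounded robust invariant has no forward post-region proof.*

*Proof.* (a) The objects $A$ and $B$ are not connected. Each has a field $x$ with $x'=0$ and a timer $y$ with $y'=1$ and post-region $y\le1$. At $y=1$ it resets $y$ and sets $x:=(x+b)/2$ for an arbitrary $b\in\{0,1\}$. Initially $x_A=0$, $x_B=\frac12$, and both timers are $0$.

Let $G$ state that all variables lie in $[0,1]$ and that $y_A=y_B$ implies $x_A\ne x_B$. It follows from the inductive formula which states $x_A,x_B\in[0,1)$, $y_A,y_B\in[0,1]$ and one of

- $y_A=y_B$ and $x_A\ne x_B$,
- $(y_A,y_B)=(0,1)$ and $2x_A-x_B\notin\{0,1\}$,
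- $(y_A,y_B)=(1,0)$ and $2x_B-x_A\notin\{0,1\}$.

At time $m+\frac12$, the possible values of $x_A$ are $i/2^m$ and those of $x_B$ are $(i+\frac12)/2^m$, for $0\le i<2^m$.

Suppose that there is a proof. Let $\varphi(x,k)$ be $\mathsf{inv}_A$ at $y=u=\frac12$, with its ghost variables existentially quantified. Then $\varphi(\cdot,m)$ contains all possible values of $x_A$. It contains no possible value of $x_B$, since the objects share no variables and (L4) would fail. So it has at least $2^m$ components, which contradicts (F1).

(b) A metronome $M$ has a timer as above. Whenever it expires, $M$ calls one of the clients $A$ and $B$, alternating and starting with $A$. A called client chooses a bit and sends it to both replicas $D$ and $E$. A replica stores the last bit $a$ from $A$. On a bit $b$ from $B$ it sets $p:=p+ab \bmod 2$, where initially $p=0$. Each call is consumed and executed in one action.

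Let $G$ state that the timer lies in $[-1,2]$ and that $p_D=p_E$ whenever all mailboxes are empty. In a $\frac1{10}$-run, time must pass between two calls of $M$, and it passes only when all mailboxes are empty. So both replicas process the same sequence, and $G$ is robust.

Suppose that there is a forward proof. Fix a schedule up to time $2m+\frac12$, in which the clients send $\bar a,\bar b\in\{0,1\}^m$. The port between $A$ and its mailbox to $D$ ends with a value $\alpha(\bar a)$ that does not depend on $\bar b$. Likewise, the corresponding port of $B$ ends with a value $\beta(\bar b)$.

Consider the conjunction of the invariants of $D$ and its two mailboxes, at time $k+\frac12$, with empty mailboxes and $p_D=1$. Quantify existentially all variables except $k$ and these two ports, and call the result $\varphi(\alpha,\beta,k)$. Then

$$\varphi(\alpha(\bar a),\beta(\bar b),2m)\iff\textstyle\sum_i a_ib_i\text{ is odd}.$$

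If the sum is odd, the run itself supplies the witnesses. If it is even, any witnesses could be substituted into the final state of the run. All local invariants would then hold with $p_D\ne p_E$, contradicting (L4).

Taking the $m$ unit vectors for $\bar a$ gives $m$ points shattered by $\varphi$. As $m$ is arbitrary, this contradicts (F2). ∎

### 5.4 Discussion

Part (a) explains why Theorem 2 refers to local time: an inductive invariant for ordinary runs is not enough. Part (b) shows that the backward flow of ghost data is necessary. Ghost fields and ghost parameters alone are incomplete over $\mathcal R$, even for robust invariants.

The decomposition tolerates changes to the program. If a method is replaced by one that has the same participants and preserves $J$, the annotation remains a proof. The one global formula is (L4), which is unavoidable because $G$ is global. It mentions no program code.

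## 6 Related Work

**Local Proof Systems.** Owicki and Gries (1976) use shared auxiliary variables and interference tests. Apt et al. (1980) use a global invariant, and Soundararajan (1984) replaces it by histories. Histories also underlie the calculi for Active Objects (Din and Owe 2015; de Boer and de Gouw 2022) and for communicating hybrid programs (Brieger et al. 2023). The closest proof format is that of split invariants (Namjoshi 2013), which Cohen and Namjoshi (2007) make complete by exposing local predicates as shared variables. We know of no earlier completeness theorem that, over arbitrary data, keeps the assertion language and uses only finitely many ghost variables shared between neighbours.

**Gossip.** Our tables are the primary and secondary information of Mukund and Sohoni (1997), which goes back to Zielonka (1987), recorded with vector clocks (Mattern 1989). For tables taken from one actual run, Lemmas 1–3 are essentially known facts of that theory. Zielonka's construction stores the effects of computations on a finite automaton. We store values and assert that $J$ is preserved, which permits infinite data. We must also handle tables that come from no common run. The distance labels are a standard device of local certification (Korman et al. 2010), and the freezing step is inspired by the snapshots of Chandy and Lamport (1985).

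**Timed and Hybrid Systems.** Ben Rayana et al. (2015) combine component invariants of timed automata through clocks that record the last interactions, and state that their method is incomplete. Corollary 1 gives a complete format for bounded clocks. That robustness makes hybrid safety verifiable is due to Fränzle (1999) and Ratschan (2014), and our grid abstraction follows that line. Abou El Wafa and Platzer (2026) prove completeness of differential dynamic logic for robust reachability, and Platzer and Qian (2026) for robust safety problems of differential equations. These results treat the system as a whole. Theorem 4(b) uses the inner product, a standard hard function of communication complexity.

## 7 Conclusion

In a fixed finite network, local invariants with finitely many ghost variables prove everything that a global inductive invariant proves. For hybrid objects with polynomial dynamics and bounded pools and mailboxes, this makes post-regions complete for bounded robust invariants, provided that mailboxes can return ghost receipts.

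**Future Work.** Our ghost state grows with the number of objects, so unbounded object creation is not covered. It also remains open for which call graphs forward proofs are complete. The construction has not been implemented.

## A Proofs

### A.1 Proof for Theorem 1

Fix an inductive invariant $J$. For states $a,b$ of a set $D\subseteq V$, let

$$a\preceq_D b\iff\forall z.\ J(a,z)\to J(b,z),$$

where $z$ ranges over the states of $V\setminus D$. This is a preorder. It remains true if $D$ is enlarged and both sides are extended by the same values. Every action on $P$ goes upward in $\preceq_P$, and every silent move of $v$ goes upward in $\preceq_{\{v\}}$.

The ghost values below are never assumed to come from a run. We use only their stated properties.

#### Records and cuts

A *record* $e$ has a *clock* $c_e\in\mathbb N^V$. Its *time* is $\lambda_e=\max c_e$, a logical time unrelated to physical time. Its *participants* are $P_e=\{p\mid c_e(p)=\lambda_e\}$, and it stores one state for each participant. The only record of time $0$ is $e_0$, which stores the initial state.

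Two records are *coherent* if they are equal, or have no common participant, or one has a strictly smaller time and a componentwise smaller or equal clock. A set is coherent if all its pairs are.

A *cut* $X$ assigns to each node $r$ a record $X[r]$ with participant $r$. Write $|X|(r)$ for the time of $X[r]$, and $s(X)$ for the global state whose $r$-component is stored in $X[r]$. Over a coherent set of records, $|X|$ determines $X$, and the cuts form a distributive lattice under the componentwise order. A cut is *closed* if $c_{X[q]}\le|X|$ for all $q$. Joins of closed cuts are closed.

For cuts $X\le Y$, write $X\leadsto Y$ if $s(X)\preceq_D s(Y)$ on the set $D$ where their records differ. This relation is transitive and carries $J$ from $s(X)$ to $s(Y)$. Moreover,

$$X\wedge Y\leadsto Y\iff X\leadsto X\vee Y,\tag{2}$$

since both sides compare the same records.

A closed cut $H$ *knows* $e$ if $c_e\le c_{H[q]}$ for all $q\in P_e$. We use the following observation.

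**(∗)** If $\lambda_e\le|H|(r)$ for some $r\in P_e$, and $e$ is coherent with the records of $H$ of time at least $\lambda_e$, then $H$ knows $e$.

Indeed, $c_e\le c_{H[r]}\le|H|$. So each $H[q]$ with $q\in P_e$ has time at least $\lambda_e$, and coherence applies again.

In a cut $X$, draw an arrow $r\to r'$ if $r'\in P_{X[r]}$ and $c_{X[r]}\le c_{X[r']}$. A *view of $p$* is a coherent cut $X$ with $|X|=c_{X[p]}$ in which every node has a path to $p$. Along an arrow of a view, the record stays the same or its time increases. Views are closed.

**Lemma 1 (Crossing).** *Let $X$ be a view of $p$, and let $H$ be a closed cut with $|H|(p)\le|X|(p)$ that knows $g=X[r]$. Suppose that the records of $X$ and $H$ of time above $\lambda_g$ are coherent. Then there is a node $q$ with $c_{H[q]}(r)=\lambda_g$ such that $q=p$ or $|H|(q)<|X|(q)$.*

*Proof.* On a path from $r$ to $p$ in $X$, let $q$ be the first node with $q=p$ or $|H|(q)<|X|(q)$. Let $g'$ be the record at its predecessor, or $g$ if there is none. Then $q\in P_{g'}$ and $c_g\le c_{g'}$.

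Either $g'=g$, or $g'$ is later than $g$ and (∗) applies at the predecessor. So $H$ knows $g'$, and $c_{H[q]}(r)\ge\lambda_g$. If $|H|(q)\le\lambda_g$, equality follows. Otherwise $\lambda_g<|H|(q)\le|X|(q)$, and coherence gives $c_{H[q]}(r)\le c_{X[q]}(r)\le\lambda_g$. ∎

#### Tables

A *table of $v$* is a family $T$ of *rows* $T[p]$, one for each $p\in V$. Each $T[p]$ is a view of $p$, all records in $T$ are coherent, and the *top row* $H=T[v]$ satisfies $H[p]=T[p][p]$. Thus $|T[p]|=c_{H[p]}\le|H|$. A *span* is a nonempty join of rows. We further require:

- **(T1)** $J$ holds in $s(H)$.
- **(T2)** $Z\wedge T[p]\leadsto T[p]$ for every span $Z$ and every $p$.
- **(T3)** Let $Z$ be a span and $f$ a record of $T$ with $c_f\not\le|Z|$. For every $r$ with $c_f(r)\le|Z|(r)$, there is a $q$ with $|Z|(q)<c_f(q)$ and $c_{Z[q]}(r)=c_f(r)$.

The *keys* of $T$ form the set $\Lambda(T)=\{(r,c_f(r))\mid f\text{ in }T,\ r\in V\}$. There are at most $n^3$ of them.

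**Lemma 2 (Meet).** *Let $T$ be a table with top row $H$, and let $X$ be a view of $p$ with $|H|(p)\le|X|(p)$. If all their records are coherent, then $X\wedge H$ is a span of $T$.*

*Proof.* If $|H|(q)\le|X|(q)$, then $|T[q]|=c_{H[q]}\le c_{X[q]}\le|X|$, so $T[q]\le X\wedge H$. It suffices to find, for each $r$, such a row that agrees with $X\wedge H$ at $r$. If $|H|(r)\le|X|(r)$, take $q=r$. Otherwise $H$ knows $X[r]$ by (∗), and Lemma 1 provides $q$. ∎

**Lemma 3 (Retention).** *Let $T$ be a table with top row $H$, and let $T'$ be a table of $y$ with top row $Y$, where $|H|(y)\le|Y|(y)$. Let $H$ know $e=T'[p][r]$. Suppose that, for some $\theta\le\lambda_e$, the records of both tables of time above $\theta$ are coherent, and that $p=y$ or $|Y|(p)>\theta$. Then $(r,\lambda_e)\in\Lambda(T)$.*

*Proof.* If $|H|(p)\le|Y|(p)$, apply Lemma 1 to $T'[p]$.

Otherwise $p\ne y$, so $g=Y[p]$ has time above $\theta$, and $H$ knows $g$ by (∗). Lemma 1, applied to $Y$ and $g$, gives a $q$ with $c_{H[q]}(p)=\lambda_g$. So $T[q][p]$ has time $\lambda_g$, and by coherence it equals $g$. Finally, $c_g(r)=\lambda_e$. ∎

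Let $P$ be a nonempty set of nodes. Tables $T_v$ of the nodes $v\in P$, with top rows $H_v$, are *compatible* if all their records are coherent and $|H_u|(v)\le|H_v|(v)$ for all $u,v\in P$.

For compatible tables, put $M=\bigvee_{v\in P}H_v$. Let $U[p]$ be the row $T_u[p]$, $u\in P$, whose record at $p$ is latest. This record determines the row. We have $M[p]=U[p][p]$ for all $p$, and $U[v]=H_v$ for $v\in P$.

Given a state $b$ of $P$, let $e^*$ be the record that stores $b$ and whose clock is $1+\max|M|$ on $P$ and $|M|$ elsewhere. Let $N$ be $M$ with $e^*$ at all nodes of $P$. Define $T^*[p]=N$ for $p\in P$, and $T^*[p]=U[p]$ otherwise.

**Lemma 4 (Merge).** *For compatible tables:*

*(a) $J$ holds in $s(M)$.*

*(b) If $s(M)|_P\preceq_P b$, then $T^*$ is a table of every $v\in P$.*

*(c) If $v\in P$, $(r,\lambda)\in\Lambda(T^*)$ and $\lambda\le|H_v|(r)$, then $(r,\lambda)\in\Lambda(T_v)$.*

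*Proof.* Let $Z$ be a nonempty join of rows $U[q]$. By Lemma 2 and distributivity, $Z\wedge H_u$ is a span of $T_u$ for each $u\in P$. This has two consequences.

First, let $U[p]=T_u[p]$. Then (T2) for $Z\wedge H_u$ and $U[p]\le H_u$ give

$$Z\wedge U[p]\leadsto U[p].\tag{3}$$

By (2) we may add the rows $U[v]=H_v$ one at a time, so $Z\leadsto M$. With $Z=H_v$ and (T1), this proves (a).

Second, (T3) holds for $Z$ and every record $f$ of every $T_u$. Since $c_f\le|H_u|$, its hypotheses pass from $Z$ to $Z\wedge H_u$. The resulting $q$ satisfies $|Z\wedge H_u|(q)<c_f(q)\le|H_u|(q)$, so $Z$ and $Z\wedge H_u$ agree at $q$.

(b) The record $e^*$ is coherent with all old records, because their clocks are at most $|M|$. Also $|N|=c_{e^*}$ and $N[p]=T^*[p][p]$.

To see that $N$ is a view of each node in $P$, note that any two nodes of $P$ are joined by arrows. Suppose that some node has no path into $P$, and choose such a node $r$ with $N[r]$ latest. Then $N[r]=H_v[r]$ for some $v\in P$. Follow a path of $H_v$ from $r$ to $v$ up to the first node $q$ with $N[q]\ne H_v[q]$. Such a node exists because $N[v]=e^*$. This is also a path in $N$, and $N[q]$ is later than $N[r]$. So $q$ has a path into $P$, and hence so does $r$, a contradiction.

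We have $M\leadsto N$, so (T1) follows from (a). A span of $T^*$ is either $N$, for which (T2) and (T3) are trivial, or a join $Z$ as above. For such a $Z$, (T2) follows from (3) and $Z\leadsto M\leadsto N$. Condition (T3) was shown for old records. For $e^*$ it follows from (∗) and Lemma 1 with $X=N$ and $H=Z$, since $|Z|(p)<|N|(p)$ for $p\in P$.

(c) Let $\lambda=c_f(r)$ with $f$ in $T^*$. If $f=e^*$, then $r\notin P$ and $\lambda=|M|(r)=|H_v|(r)$, which gives a key of $T_v$. Otherwise $f=U[p][r']$ for some $p,r'$. If $c_f\not\le|H_v|$, use (T3) for $Z=U[v]=H_v$. If $c_f\le|H_v|$, then $f=(U[p]\wedge H_v)[r']$, which occurs in $T_v$ by Lemma 2. ∎

#### Archives

We now enforce compatibility by local conditions. Besides $T_v$, each node has an *archive* $A_v$. For each key $(r,\lambda)\in\Lambda(T_v)$ it holds one *entry* $(e,d)$, where $e$ is a record of time $\lambda$ with participant $r$, and $d\colon P_e\to\mathbb N$. On each incident port, $v$ has *posted* a list of at most $n^3$ keys with such entries.

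Tables, archives and posted lists are the *core variables*. Let $K_v$ be the conjunction of the following conditions, all over variables visible to $v$.

- **(K1)** $T_v$ is a table of $v$.
- **(K2)** If $e=T_v[p][r]$, then the entry of $A_v$ at $(r,\lambda_e)$ has record $e$.
- **(K3)** Let $A_v(\kappa)=(e,d)$ with $e\ne e_0$, and let $p\in P_e\setminus\{v\}$. Then some neighbour has posted, on the common port and at $\kappa$, an entry $(e,d')$ with $d'(p)<d(p)$.
- **(K4)** $H_v$ knows every record archived or posted by $v$. An entry posted by $v$ at a key $\kappa\in\Lambda(T_v)$ equals $A_v(\kappa)$.
- **(K5)** The records in $A_v$ with participant $v$ are coherent.

These conditions hold initially if all records are $e_0$, all $d$ are $0$, and nothing is posted. Write $\hat x_v$ for the state of $v$ stored in $H_v[v]$.

**Lemma 5 (Agreement).** *Suppose that $K_v$ holds for all $v\in V$. Then all tables are compatible, and $J(\hat x)$ holds. Moreover, if $e=T_y[p][r]$, then every archive with the key $(r,\lambda_e)$ has the record $e$ there.*

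*Proof.* We claim that every table record $e\ne e_0$ is archived at each of its participants. There are finitely many table records, and we use downward induction on $\lambda_e$.

Let $e=T_y[p][r]$, where we choose $p=y$ if possible. If this is not possible, then $H_y[p]$ is later than $e$. By the induction hypothesis and (K5), all table records later than $e$ are coherent.

We also have $|H_u|(y)\le|H_y|(y)$ for every $u$. If $H_u[y]$ has time at most $\lambda_e$, this holds because $\lambda_e\le|H_y|(y)$. Otherwise $H_u[y]$ is archived at $y$, and so $H_y$ knows it. Thus Lemma 3 applies with $\theta=\lambda_e$: every node whose top row knows $e$ has the key $\kappa=(r,\lambda_e)$.

Fix $o\in P_e$. By (K2), $y$ archives some $(e,d)$ at $\kappa$. If $y\ne o$, then by (K3) a neighbour $u$ has posted $(e,d')$ at $\kappa$ with $d'(o)<d(o)$. By (K4), $H_u$ knows $e$. So $\kappa\in\Lambda(T_u)$, and $A_u(\kappa)=(e,d')$ by (K4). Repeating this step, we must reach $o$. This proves the claim.

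The record $e_0$ is coherent with every record. So the claim, (K5) and (K4) give compatibility. Lemma 4(a) with $P=V$ gives $J(\hat x)$.

For the last statement, let $e=T_y[p][r]$ be at any position. The case $\lambda_e=0$ is trivial. Let some archive have the record $e'$ at $\kappa=(r,\lambda_e)$. A top row that knows $e'$ has time at least $\lambda_e$ at $r$, so it knows $e$ by (∗). Its table then has the key $\kappa$, by Lemma 3 with $\theta=-1$. We can therefore trace $e'$ to its participant $r$ as above, and $A_r(\kappa)$ has record $e'$. The same applies to the entry of $y$, so $e'=e$. ∎

The *core update* of a connected set $P$ with new state $b$ gives every participant the table $T^*$. It builds the new archives as follows.

1. At a key $(r,\lambda_{e^*})$ with $r\in P$, node $v$ stores $(e^*,d)$, where $d(p)$ is the distance from $v$ to $p$ inside $P$.
2. Every other key of $T^*$ was a key of some participant. The participants that had it *keep* their entries. The others, in order of distance, *copy* the entry of a neighbour in $P$ that is closer to a keeper, and add $1$ to $d$.

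Finally, on each port inside $P$, both nodes replace their posted lists by their new archives. On inputs where this description is undefined, the update may do anything.

**Lemma 6 (Update).** *If all $K_v$ hold and $\hat x_P\preceq_P b$, then all $K_v$ hold after the core update, and then $\hat x_P=b$.*

*Proof.* Nodes outside $P$ see no change, so let $v\in P$. The tables are compatible by Lemma 5, and $s(M)|_P=\hat x_P$. Lemma 4(b) gives (K1), and the new $\hat x_P$ is $b$ by construction.

For (K2), an old record $T^*[p][r]$ occurs in column $r$ of an old table. By Lemma 5, all kept entries at its key contain it, and hence so do all copies.

The new top row $N$ knows $e^*$ and every record known to an old top row of a participant. This gives the first part of (K4). Now suppose that some $u\in P$ had posted an entry at a key $\kappa=(r,\lambda)\in\Lambda(T^*)$. Then $H_u$ knows its record, so $\lambda\le|H_u|(r)$, and $\kappa\in\Lambda(T_u)$ by Lemma 4(c). So the entry was $A_u(\kappa)$, and $u$ keeps it. This gives the second part of (K4).

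It also gives (K3) for kept entries: a witness on a port inside $P$ is posted again, and the other ports are unchanged. New and copied entries satisfy (K3) by construction.

For (K5), the record $e^*$ is coherent with every record known to $H_v$. It remains to show that $v$ never copies a record $f$ with $v\in P_f$. Such a record would come from a keeper $u$, so $c_f\le c_{H_u[v]}\le|H_v|$. By Lemma 4(c), $v$ would already have had the key. ∎

#### Freezing

Lemma 6 assumes $K_v$ for all nodes, whereas (L2) provides only the invariants of the participants. We close this gap next.

For each participant set $P$, let $\mathsf{Ext}_P$ be $\bigwedge_{v\in V}K_v$ with all core variables not visible to $P$ existentially quantified. Each node gets a *status*, which is one of:

- *live*, the initial status;
- a pair $(P,w)$, where $w$ is a valuation of the core variables visible to $P$, with *rank* $0$;
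- a positive integer, which is its own rank.

A node that is not live is *frozen*. Each node also displays a status on each incident port, initially *live*.

The formula $\mathsf{inv}_v$ states $K_v$. It states that each status displayed by $v$ is *live* or equals its actual status. It further states:

- If $v$ is live, then $\hat x_v\preceq_{\{v\}}x_v$.
- If $v$ has status $(P,w)$, then $v\in P$, $w$ falsifies $\mathsf{Ext}_P$, and the core variables visible to $v$ agree with $w$. Every neighbour of $v$ in $P$ displays $(P,w)$ to $v$.
- If $v$ has positive rank, then some neighbour displays to $v$ a frozen status of smaller rank.

The ghost update of an action on $P$ has three cases.

1. All participants are live and $\mathsf{Ext}_P$ holds. Perform the core update with the new values of $x_P$.
2. All participants are live and $\mathsf{Ext}_P$ fails. All take the status $(P,w)$, where $w$ is the current valuation.
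3. Some participants are frozen, with maximal rank $\ell$. They keep their status. Each live participant takes as its rank $\ell$ plus its distance inside $P$ to the frozen ones.

In cases 2 and 3 the core variables are unchanged, and all participants display their status on the ports inside $P$.

**(L1) and (L3).** The first is clear. The second holds because $x_v$ occurs only in the clause for live nodes, and silent moves go upward in $\preceq_{\{v\}}$.

**(L2).** In case 1, extend the core variables by witnesses for $\mathsf{Ext}_P$. We have $\hat x_P\preceq_P x_P\preceq_P x'_P$, so Lemma 6 applies to this extension. Neither the update nor the $K_v$ with $v\in P$ depend on the witnesses. Hence these $K_v$ hold afterwards, and $\hat x_P=x'_P$.

In cases 2 and 3 the $K_v$ are untouched, and newly frozen nodes satisfy their clauses by construction. The clauses of nodes frozen earlier also persist. A frozen status displayed on a port inside $P$ is the actual status of a participant, so it is displayed again.

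**(L4).** Let all $\mathsf{inv}_v$ hold, and suppose that some node is frozen. Descending along the ranks leads to a node with a status $(P,w)$. Since $P$ is connected, all its nodes have this status. So $w$ is the actual valuation of the core variables visible to $P$. But all $K_v$ hold, so $w$ satisfies $\mathsf{Ext}_P$, a contradiction.

Thus all nodes are live. Lemma 5 gives $J(\hat x)$, and replacing one $\hat x_v$ at a time by $x_v$ gives $J(x)$, hence $G$.

**Size.** A table has $n^2$ records, and an archive or posted list has at most $n^3$ entries. We store them in arrays of fixed length. A status needs at most one copy of the core variables. The conditions on spans are expressed by quantifying over $n$ Boolean selectors, so all formulas have polynomial size. The updates compare, copy and increment array elements in loops of polynomial length, which we unroll. Hence the annotation is computable in polynomial time. It mentions neither the relations $R$ nor the silent moves. ∎

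### A.2 Proof for Theorem 3

By Theorem 2, proofs can be checked, so enumerating annotations finds one if it exists. It remains to construct a suitable $J$.

Let a rational $\delta\le1$ witness robustness, and let $G$ imply $|x|\le B$. Let $L\ge1$ be a bound and a Lipschitz constant for all $f_q$ on $|x|\le B+1$. Put $\varepsilon=\delta/4$, and choose $h=1/m$ with $m\in\mathbb N$ and $4L^2h\le\varepsilon$. Choose a rational grid of mesh at most $\varepsilon h/2$ that contains the initial state.

**Abstraction.** An abstract state of a node is a counter $j\in\mathbb N$ together with either $\top$ or a pair $(q,z)$, where $z$ is a grid point with $|z|\le B$. Initially these are the initial states, with $j=0$. There are two kinds of moves.

- A *tick* of one node increments its counter. It takes $(q,z)$ to $(q,z')$ if $z$ is within $\varepsilon$ of $\Psi_q$ and $|z'-z-hf_q(z)|\le3\varepsilon h$. It takes $\top$ to $\top$.
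- An *action* $(P,R)$ requires equal counters on $P$. If some participant is $\top$, all become $\top$. Otherwise they take a step between grid points that is within $\varepsilon$ of $R$.

In both cases a target with $|z'|>B$ is replaced by $\top$.

A state $(q,x)$ at time $t=jh+\tau$, with $0\le\tau<h$, is *covered* by $(\top,j)$. It is covered by $((q,z),j)$ if

$$|x-z-\tau f_q(z)|\le\varepsilon(h+\tau).\tag{4}$$

This implies $|x-z|\le2Lh\le\varepsilon$. Let $J$ state that some reachable abstract configuration covers the states of all nodes.

**$J$ is inductive.** It holds initially, and moves involving $\top$ are trivial.

Split a delay at the multiples of $h$. On each piece the solution moves by at most $Lh$, so it stays within $3Lh\le\varepsilon$ of $z$. Hence $|f_q(x)-f_q(z)|\le\varepsilon$, and (4) is preserved. When $\tau$ reaches $h$, let $z'$ be a grid point nearest to $x$. Then $|z'-z-hf_q(z)|\le3\varepsilon h$, and $z$ is within $\varepsilon$ of $\Psi_q$ because the solution lies in $\Psi_q$. So the tick to $z'$ is allowed, and its target covers the new state.

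For an action, the participants have equal times and hence equal counters. Let $(q,x)$ be the new state of one of them. If $|x|>B+\frac12$, choose a nearest grid point, which becomes $\top$. Otherwise let $z'$ be a grid point nearest to $x-\tau f_q(x)$. Then $|z'-x|\le2Lh$ and

$$|x-z'-\tau f_q(z')|\le\varepsilon h/4+2L^2h^2\le\varepsilon h.$$

All old and new grid points are within $\varepsilon$ of the actual states. So the abstract action is allowed, and its result covers the new states.

**$J$ is definable.** Sort an abstract run stably into rounds. Round $j$ consists of the actions at counter $j$, followed by the ticks from $j$ to $j+1$. The order of moves at each node is unchanged, so the result is a run with the same final configuration. A node that does not tick in some round never moves again.

Sorted runs are thus the paths of a finite automaton. Its states are the abstract configurations without counters, together with the set of nodes still running. Its letters record which nodes tick. The counters are linear functions of the letter counts, so the reachable configurations are Presburger-definable by (F4). Covering is definable by distinguishing the $m$ cases $ih\le u<(i+1)h$, in which $j=mk+i$ and $\tau=u-ih$.

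**$J\wedge\mathsf{sync}$ implies $G$.** Equal times give equal final counters, so in the sorted run all nodes tick together. Until $\top$ first appears, its actions are steps of a $\delta$-run.

Its joint ticks are delays of a $\delta$-run, if each node moves on the straight line from $z$ to $z'$ in time $h$. This line stays within $2Lh$ of $z$, and hence within $2\varepsilon$ of $\Psi_q$. Its velocity differs from $f_q(x)$ by at most $3\varepsilon+2L^2h\le\delta$.

A first occurrence of $\top$ would therefore give a $\delta$-run that reaches $|x|>B$, which robustness excludes. So the final grid state is reached by a $\delta$-run. The covered state lies within $\varepsilon$ of it, and therefore satisfies $G$. ∎
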